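# EXACT CONFIDENCE LIMITS FOR WEIGHTED χ² AND POLYNOMIAL FUNCTIONALS BY RANDOMIZED THRESHOLDING

Claude

*Autonomous unpublished manuscript*

*Abstract:* For spherical Gaussian data with known variance, every non-constant polynomial functional of the mean is shown to have randomized confidence limits whose level is exact at every parameter value. The expected length of the resulting interval is at most a constant times the standard deviation of the unbiased estimate. The constant depends only on the degree and the level, and no exact procedure improves on this order at any point. For quadratic functionals, the limits can be placed within a constant times the noise variance times the largest absolute weight, in mean, of the normal-theory limits. They are asymptotically efficient among exact limits when that quantity is negligible relative to the standard deviation. For quadratic functionals, exactness and the order of the length persist when the variances are unknown, provided each is estimated independently on at least 13 degrees of freedom.

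*Key words and phrases:* Median unbiased estimate, noncentral χ², nuisance parameter, quadratic functional, similar test, variance component.

## 1. Introduction

Let $y\sim N_d(\theta,\epsilon^2I)$ with $\epsilon$ known. Suppose that interest centers on $Q(\theta)=\sum\lambda_k\theta_k^2$, or more generally on a non-constant polynomial $Q$. Write $R$ for its unbiased polynomial estimate, which in the first case is $\sum\lambda_k(y_k^2-\epsilon^2)$, and $\sigma^2(\theta)$ for the variance of $R$. With equal weights, the law of $R$ depends on $\theta$ only through $Q(\theta)$, and the noncentral $\chi^2$ distribution supplies exact confidence limits. With unequal weights, nuisance parameters enter.

Johnstone (2001) showed that risk bounds for the threshold estimate $(R-t\epsilon^2)_+$ survive the passage from equal to comparable positive weights. A key step was to prove that $R$ falls on each side of $Q(\theta)$ with probability bounded below by an absolute constant. We ask whether exact inference also survives. Can the threshold be chosen to make that probability *equal* a prescribed number for all $\theta$, without loss of accuracy? Thus we seek $\hat\rho_\alpha=R-X_\alpha$ with

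$$P_\theta\{Q(\theta)\le\hat\rho_\alpha\}=\alpha\qquad\text{for every }\theta\in\mathbb R^d.\tag{1.1}$$

The threshold $X_\alpha$ may depend on $y$ and on one independent uniform variable $\xi$. If the limits are ordered and continuously distributed, then for $\alpha<1/2$ the interval $[\hat\rho_\alpha,\hat\rho_{1-\alpha}]$ has coverage exactly $1-2\alpha$.

We construct such limits for every polynomial, with expected length of the optimal order $\sigma(\theta)$. For quadratic $Q$, with $z_\alpha=\Phi^{-1}(\alpha)$, we obtain (1.1) together with

$$E_\theta|\hat\rho_\alpha-R-z_\alpha\sigma(\theta)|\le C_\alpha\,\epsilon^2\max_k|\lambda_k|.\tag{1.2}$$

There is no condition on $d$, on $\theta$, or on the signs or balance of the weights.

Most work on quadratic functionals concerns risk bounds or asymptotic tests: see, for example, Cai and Low (2006), Comminges and Dalalyan (2013) and Juditsky and Nemirovski (2016). For a smooth function of the mean, (1.1) can be approached to high asymptotic order (Barndorff-Nielsen (1986), Efron and Tibshirani (1998)), but normal approximation fails near singular points (Drton and Xiao (2016)). Andrews and Mikusheva (2016) give conservative tests based on curvature, which Kline, Saggio and Sølvsten (2020) apply to variance components. For the single hypothesis $\theta_1\theta_2=0$, van Garderen and van Giersbergen (2020) determine when a class of non-randomized tests contains a similar one. Hirano and Porter (2012) prove impossibility results for non-differentiable functionals.

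The closest antecedent is the D-method of Wijsman (1958), developed in Linnik (1968). It produces randomized similar tests of a polynomial hypothesis by applying a differential operator to an auxiliary function. Proposition 2.2 below is its Gaussian form. That method does not by itself give useful power, or tests that fit together into intervals as the null value varies. Our contribution is a choice of auxiliary function that achieves both, with constants free of the dimension, and a proof that the result is optimal. We also use the equation of Stein (1972) and an identity of Newman and Shapiro (1966).

Section 2 treats general polynomials and Section 3 proves (1.2). Section 4 contains the lower bounds. Section 5 gives an application to variance components with unknown error variances.

## 2. Exact Limits for Polynomial Functionals

**Theorem 2.1.** *Let $Q$ have degree $m\ge1$. There are continuously distributed statistics $\hat\rho_\alpha(y,\xi)$, $0<\alpha<1$, strictly increasing in $\alpha$, which satisfy (1.1) and*

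$$E_\theta|\hat\rho_\alpha-R|\le\frac{C_m\,\sigma(\theta)}{\sqrt{\alpha(1-\alpha)}}\qquad\text{for all }\theta.\tag{2.1}$$

*Here $C_m$ depends only on $m$. Moreover, for every real $\rho$, the difference $P_\theta(\hat\rho_\alpha\ge\rho)-\alpha$ has the sign of $Q(\theta)-\rho$.*

The last assertion gives a strictly unbiased test of the region $\{Q\le\rho\}$ at every level.

In all proofs before Section 5 we rescale so that $\epsilon=1$. Write $\nabla^jf$ for the array of $j$th order partial derivatives, and give arrays the Euclidean inner product and norm. The Hermite expansion of $R$ about $\theta$ shows that

$$\sigma^2(\theta)=\sum_{j=1}^m|\nabla^jQ(\theta)|^2/j!.\tag{2.2}$$

For a polynomial $f$, define the Wick product $f\diamond w=\sum_{j\ge0}(-1)^j\langle\nabla^jf,\nabla^jw\rangle/j!$.

**Proposition 2.2.** *If $w$ is smooth and its derivatives of orders $0,\dots,m$ have polynomial growth, then*

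$$E_\theta[(R-\rho)\diamond w]=(Q(\theta)-\rho)\,E_\theta w.$$

**Proof.** Integration by parts gives $\theta_kE_\theta w=E_\theta(y_k-\partial_k)w$. The operators $y_k-\partial_k$ commute, so $Q(\theta)E_\theta w=E_\theta Q(y-\partial)w$. By the Leibniz rule,

$$Q(y-\partial)w=e^{|y|^2/2}Q(-\partial)\big(e^{-|y|^2/2}w\big)=\sum_\beta\frac{(-1)^{|\beta|}}{\beta!}\,[(\partial^\beta Q)(y-\partial)1]\,\partial^\beta w.$$

The polynomial in brackets is unbiased for $\partial^\beta Q$, and therefore equals $\partial^\beta R$. ∎

We use the proposition as follows. Take $w(y)=W(y,R(y)-\rho)$. By the chain rule,

$$\alpha+(R-\rho)\diamond w=H(y,R-\rho)$$

for a function $H(y,r)$ that does not depend on $\rho$. Suppose that $H(y,\cdot)$ is a continuous, strictly increasing distribution function for each $y$. Let $X_\alpha$ solve $H(y,X_\alpha)=\xi$, and put $\hat\rho_\alpha=R-X_\alpha$. Then

$$P_\theta(\hat\rho_\alpha\ge\rho)=E_\theta H(y,R-\rho)=\alpha+(Q(\theta)-\rho)E_\theta w.\tag{2.3}$$

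Setting $\rho=Q(\theta)$ gives (1.1). If $H$ increases with $\alpha$, so does $\hat\rho_\alpha$. The whole problem is to find a $W$ for which $H$ is monotone.

### 2.1. The auxiliary function

For $r\in\mathbb R$ and $S>0$, set

$$n=\sqrt{r^2+S^2},\qquad\Delta=\alpha(n+r)+(1-\alpha)(n-r),\qquad U(r,S)=\frac{2\alpha(1-\alpha)}{\Delta}.$$

Then $\Psi=\alpha+rU=\alpha(n+r)/\Delta$ is a distribution function in $r$, and

$$\partial_r\Psi=\frac{S^2}{n\Delta}\,U,\qquad\partial_\alpha\Psi=\frac{S^2}{\Delta^2}.\tag{2.4}$$

**Lemma 2.3.** *For $1\le i+j\le m$, let $D_{ij}=S^{1+i+j}\partial_r^i\partial_S^jU$. With $C$ depending only on $m$,*

$$|\partial_rD_{ij}|\le C\,\partial_r\Psi,\qquad|\partial_\alpha D_{ij}|\le C\,\partial_\alpha\Psi.$$

*Also $D_{ij}\to0$ as $|r|\to\infty$.*

**Proof.** Put $\mu=S^2/(n\Delta)$. Since $n-|r|\le\Delta\le2n$, we have $S^2/(2n^2)\le\mu\le2$. Next,

$$|n\,\partial_r\Delta|=|\alpha(n+r)-(1-\alpha)(n-r)|\le\Delta.$$

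Every other derivative of $\Delta$ in $(r,S)$ comes from $\partial_Sn=S/n$ or $\partial_r^2n=S^2/n^3$. Hence $|\partial_r^i\partial_S^j\Delta|\le C\Delta n^{-i}S^{-j}$, with an additional factor $\mu$ when $j\ge1$. By the chain rule, the same relative bounds hold for $\Delta^{-1}$ and $\Delta^{-2}$. The last assertion follows because $U\to0$.

We also obtain $|\partial_rD_{ij}|\le CU(S/n)^{i+1}$, with an additional factor $\mu$ when $j\ge1$. If $j=0$, then $i\ge1$ and $(S/n)^{i+1}\le2\mu$. In both cases the bound is at most $C\mu U=C\partial_r\Psi$.

For the derivative in $\alpha$, put $f=S^2/\Delta^2$. Then $\partial_\alpha U=(f-1)/r$, $f(0,S)=1$, and $|\partial_r^i\partial_S^jf|\le CfS^{-i-j}$. On $|r|\le S$, the function $f$ lies between positive absolute constants, and the claim follows on differentiating $\partial_\alpha U=\int_0^1f_r(tr,S)\,dt$. On $|r|>S$, the term $f/r$ contributes at most $Cf$. The term $1/r$ contributes only when $j=0$, and then at most $CS^2/r^2\le Cf$. ∎

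**Proof of Theorem 2.1.** Define

$$s^2(y)=\sum_{j=1}^m|\nabla^jR(y)|^2/j!.$$

This is bounded away from zero, since $\nabla^mR$ is a non-zero constant. Applying (2.2) to the derivatives of $Q$ gives $E_\theta|\nabla^jR|^2=\sum_{i\ge0}|\nabla^{j+i}Q(\theta)|^2/i!$, so that $E_\theta s^2\le2^m\sigma^2(\theta)$.

A contraction of two arrays has norm at most the product of their norms. The Leibniz rule therefore gives $|\nabla^k(s^2)|\le Cs^2$, and hence $|\nabla^ks|\le Cs$, for $k\le m$. Throughout this proof $C$ depends only on $m$.

Take $W(y,r)=U(r,S)$ with $S=Ls(y)$ and $L\ge1$. For $1\le k\le m$, the array $\nabla^kw$ is a sum of at most $C$ terms. Up to a permutation of indices, each is $L^j\partial_r^i\partial_S^jU$ times a tensor product of $i$ derivative arrays of $R$ and $j$ derivative arrays of $s$. Consequently

$$H=\Psi+\sum_{1\le i+j\le m}c_{ij}(y)\,\partial_r^i\partial_S^jU,\qquad|c_{ij}|\le CL^js^{1+i+j}\le\frac CL\,S^{1+i+j},$$

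where $c_{ij}$ depends on neither $r$ nor $\alpha$. By Lemma 2.3, we can fix $L=L_m$ so that

$$\tfrac12\partial_r\Psi\le\partial_rH\le\tfrac32\partial_r\Psi,\qquad\partial_\alpha H\ge\tfrac12\partial_\alpha\Psi.\tag{2.5}$$

Also $H-\Psi\to0$ as $|r|\to\infty$. Thus (2.3) applies, and $w>0$ gives the assertion about signs.

Finally, $\Psi$ is the distribution function of $S\sinh\{(\Lambda-\operatorname{logit}\alpha)/2\}$, with $\Lambda$ standard logistic. Since $Ee^{\Lambda/2}<\infty$, (2.5) gives $E(|X_\alpha|\mid y)\le CS/\sqrt{\alpha(1-\alpha)}$. This proves (2.1). ∎

**Corollary 2.4.** *Every polynomial of degree $m\ge1$ has a randomized, exactly median unbiased estimate with mean squared error at most $C_m\sigma^2(\theta)$ for all $\theta$.*

**Proof.** At $\alpha=1/2$, (2.5) gives $P(|X_\alpha|>x\mid y)\le CS^2/x^2$. Hence $P_\theta(|\hat\rho_{1/2}-Q(\theta)|>x)\le C\sigma^2/x^2$.

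Let $e_1,e_2,e_3$ be independent standard Gaussian vectors. The vectors $y+\sqrt3(e_i-\bar e)$ are independent $N(\theta,3I)$, and tripling the variance multiplies $\sigma^2$ by at most $3^m$. The median of the three corresponding independent estimates is median unbiased. Its tail probabilities are at most $C\sigma^4/x^4$, and integration completes the proof. ∎

## 3. Sharp Limits for Weighted χ² and Consequences

For quadratic functionals, the constant factor lost in Theorem 2.1 can be replaced by an additive term. Let $A$ be symmetric, with eigenvalues $\lambda_k$ and norm $\|A\|=\max|\lambda_k|$.

**Theorem 3.1.** *Let $Q(\theta)=\theta^TA\theta+b^T\theta$ be non-constant, and let $\mathcal A\subset(0,1)$ be a finite set of levels. There are continuously distributed statistics $\hat\rho_\alpha(y,\xi)$, $\alpha\in\mathcal A$, increasing in $\alpha$, which satisfy (1.1) and*

$$E_\theta|\hat\rho_\alpha-R-z_\alpha\sigma(\theta)|\le C\epsilon^2\|A\|\qquad\text{for all }\theta.\tag{3.1}$$

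*The constant $C$ depends only on $\mathcal A$.*

In particular, the exact equal-tailed interval has expected length within $2C\epsilon^2\|A\|$ of $2|z_\alpha|\sigma(\theta)$. For $Q=\sum\lambda_k\theta_k^2$ with $\lambda_k\ge0$, the soft threshold estimate $(R-X_\alpha)_+$ exceeds $Q(\theta)$ with probability exactly $\alpha$ at every $\theta$, including $\theta=0$.

**Proof.** The case $A=0$ is classical. Otherwise put

$$a=\|A\|,\qquad\tau^2=2\operatorname{tr}A^2,\qquad g=\nabla R,\qquad v=|g|^2-\tau^2.$$

Then $s^2=v+2\tau^2$ and $a\le\tau\le s$. With $\gamma=\nabla Q(\theta)$, we have $\sigma^2=|\gamma|^2+\tau^2$ and $g\sim N(\gamma,4A^2)$. Therefore

$$E_\theta v=\sigma^2,\qquad\operatorname{Var}_\theta v=32\operatorname{tr}A^4+16|A\gamma|^2\le16a^2\sigma^2.\tag{3.2}$$

Below, $c$ and $C$ are positive constants depending only on $\mathcal A$.

1°. *The operator.* Let $w=W(r,v)$ with $r=R-\rho$. Since $\nabla v=4Ag$ and $\nabla^2v=8A^2$, we find $(R-\rho)\diamond w=\mathcal TW+\mathcal EW$, where

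$$\begin{aligned}\mathcal TW&=rW-vW_r,\\ \mathcal EW&=(8\operatorname{tr}A^3-4g^TAg)W_v+g^TAg\,W_{rr}+8g^TA^2g\,W_{rv}+16g^TA^3g\,W_{vv}.\end{aligned}$$

The coefficient of $\partial_r^i\partial_v^j$ in $\mathcal E$ is at most $16a^{i+2j-1}s^2$ in absolute value.

Regard $U=U(r,L_2s)$ as a function of $(r,v)$, and write

$$G=\alpha+\mathcal TU,\qquad H^0=G+\mathcal EU,\qquad\omega(r)=\frac{s^2}{(s+|r|)^3}.$$

Thus $H^0$ is the distribution function constructed in Section 2. For fixed $\alpha$ we have $\Delta\ge cn$, so $U$ is smooth in $(r,S^2)$ up to the line $S=0$, except at the origin. Homogeneity then gives

$$|\partial_r^i\partial_v^jU|\le C(s+|r|)^{-1-i-2j}.\tag{3.3}$$

From this, (2.4) and (2.5),

$$c\omega\le H^0_r\le C\omega,\qquad|G_{rr}|\le C\omega/s,\qquad|\partial_r\mathcal EU|\le C(a/s)\omega.\tag{3.4}$$

2°. *The normal-theory threshold.* Put $r_0=-z_\alpha\sqrt{v_+}$. For $v>0$, let $M(r,v)=\int_0^\infty e^{-ru-vu^2/2}du$ and

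$$W^*(r,v)=\begin{cases}(1-\alpha)M(r,v),&r>r_0,\\ \alpha M(-r,v),&r\le r_0.\end{cases}$$

Both branches equal $\alpha(1-\alpha)/(\Phi'(z_\alpha)\sqrt v)$ at $r_0$. Since $\mathcal TM=1$, the continuous function $W^*$ solves Stein's equation $\mathcal TW^*=1\{r>r_0\}-\alpha$. Hence $D=W^*-U$ satisfies

$$\mathcal TD=1\{r>r_0\}-G.$$

We smooth $D$ in $r$ with the logistic density $k=K'$, where $K(x)=(1+e^{-x/h})^{-1}$. Write $k_0=k(r-r_0)$ and $K_0=K(r-r_0)$. Suppose that $v\ge\tau^2/4$, so that $s^2/9\le v\le s^2$, and that $h\le s$. The appendix shows that $rD\to0$ as $|r|\to\infty$, that $|D_r|\le C\omega/s$, and that

$$|\partial_r^i\partial_v^j(D*k)|\le Cs^{-i-2j}\big[\omega+1\{i+j\ge2\}(s/h)^{i+j-2}k_0\big]\tag{3.5}$$

for $i\ge1$ and $i+j\le3$. We shall also use the elementary bounds

$$\omega(r-x)\le(1+|x|/s)^3\omega(r),\qquad k_0\le C(s/h)\,\omega.\tag{3.6}$$

3°. *Joining the two constructions.* Let $h=Ba$ and $\ell=B^2a$, where $B\ge1$ will be chosen in steps 4° and 5°. Until then, constants do not depend on $B$. Fix a smooth $\eta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals 1 on $[2,\infty)$. Define

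$$\chi(v)=\eta(4v/\tau^2)\,\eta(s/\ell)\,(1-\ell/s).$$

Then $|\chi^{(j)}|\le Cs^{-2j}$ for $j\le2$, and

$$\min(1,\ell/s)\le1-\chi\le2\ell/s+1\{v<\tau^2/2\}.\tag{3.7}$$

The conditions of step 2° hold on the support of $\chi$. Take

$$W=U+N,\qquad N=\chi\cdot(D*k).$$

This is smooth, with bounded derivatives up to second order, so Proposition 2.2 applies. Since $\mathcal T(D*k)=(\mathcal TD)*k+D*(xk)$, the corresponding $H$ is

$$H=(1-\chi)H^0+\chi K_0+e,\qquad e=\chi\big[\mathcal EU+G-G*k+D*(xk)\big]+\mathcal EN.$$

The remainder $e$ vanishes off the support of $\chi$, and tends to zero as $|r|\to\infty$.

4°. *Monotonicity in $r$.* By (3.4), (3.6) and the bound on $D_r$, the $r$-derivative of the expression in square brackets is at most $C(h/s)\omega$ in absolute value.

Now expand $\partial_r\mathcal EN$ and apply (3.5). The terms in which $\chi$ is not differentiated total at most

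$$C\chi\,\frac as\Big[\omega+\frac sh\,k_0\Big].$$

The terms in which $\chi$ is differentiated total at most $C[(a/s)\omega+(a/s)^2k_0]$. By (3.6) and $a\le h$, this is at most $C(a/s)\omega$. Hence $|e_r|\le C[(h/s)\omega+\chi(a/h)k_0]$ on the support of $\chi$. The lower bound in (3.7) now gives, everywhere,

$$|e_r|\le\frac CB\big[(1-\chi)\omega+\chi k_0\big].\tag{3.8}$$

For large $B$, it follows that $H_r$ lies between one half and three halves of $(1-\chi)H^0_r+\chi k_0$. So $H$ is a strictly increasing distribution function, and (2.3) proves (1.1).

5°. *Ordering of the levels.* Put $\Omega=s^2/(s+|r|)^2$. Integrate (3.8) from $r$ to $+\infty$ if $r>r_0$, and from $-\infty$ to $r$ otherwise. This gives

$$|e|\le\frac CB\big[(1-\chi)\Omega+\chi\exp(-|r-r_0|/h)\big].$$

Let $\alpha<\alpha'$ belong to $\mathcal A$, and use primes for quantities at level $\alpha'$. By (2.5), $H^{0\prime}-H^0\ge c\Omega$. On the support of $\chi$ we have $r_0-r_0'\ge(z_{\alpha'}-z_\alpha)\ell/3\ge h$ for large $B$, and so

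$$K(r-r_0')-K(r-r_0)\ge c\big[\exp(-|r-r_0|/h)+\exp(-|r-r_0'|/h)\big].$$

These gaps dominate $|e|+|e'|$ when $B$ is large. Fix such a $B$, depending only on $\mathcal A$. The limits are then ordered.

6°. *Accuracy.* Given $y$, the density of $X_\alpha$ is at most $C[(1-\chi)\omega+\chi k_0]$. By (3.7),

$$E(|X_\alpha-r_0|\mid y)\le C(1-\chi)s+Ch\le Ca+C\tau\,1\{v<\tau^2/2\}.$$

From (3.2), $E_\theta|v-\sigma^2|\le4a\sigma$. Since $\tau\le\sigma$, this implies both $P_\theta(v<\tau^2/2)\le8a/\sigma$ and $E_\theta|\sqrt{v_+}-\sigma|\le4a$. Therefore $E_\theta|X_\alpha+z_\alpha\sigma|\le Ca$, which is (3.1). ∎

## 4. Lower Bounds

The bounds of this section apply at individual parameter values, and to randomized procedures.

**Theorem 4.1.** *Let $Q$ have degree $m\ge1$. Suppose that a confidence set $I$ satisfies $P_\theta\{Q(\theta)\in I\}=\pi_0>0$ for all $\theta$. Then its Lebesgue measure satisfies $E_\theta|I|\ge c\,\sigma(\theta)$ for all $\theta$, where $c>0$ depends only on $m$ and $\pi_0$.*

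The proof uses the Fock norm $\|F\|^2=\sum_j|\nabla^jF(0)|^2/j!$ of an entire function on $\mathbb C^d$. We recall three standard facts; see Janson (1997) for background.

(a) For fixed $\theta$, the map taking $\psi$ to the entire extension of $\hat\psi(\zeta)=E_{\theta+\zeta}\psi$ is an isometry from $L^2(P_\theta)$.

(b) On polynomials, the adjoint of multiplication by a real polynomial $p$ is $p(\partial)$.

(c) If $F$ and $G$ are homogeneous of degrees $j$ and $k$, then $\|FG\|^2\le\binom{j+k}j\|F\|^2\|G\|^2$.

**Lemma 4.2.** *Let $p$ be a real polynomial of degree at most $m$, irreducible over $\mathbb C$, with a real zero at which $\nabla p\ne0$. Let $|\psi|\le1$, and suppose that $\hat\psi$ vanishes at all real zeros of $p$. Then $\hat\psi=pG$ with $G$ entire, and*

$$\sum_\beta\|G\,\partial^\beta p\|^2/\beta!\le2^m.\tag{4.1}$$

**Proof.** The regular points of the irreducible hypersurface $\{p=0\}\subset\mathbb C^d$ form a connected complex manifold, dense in the hypersurface. Near the given zero, it has a holomorphic parametrization taking real points to real points. Thus $\hat\psi$ vanishes on the whole hypersurface, and $G=\hat\psi/p$ is entire.

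Suppose first that $G$ is any polynomial. Fact (b) and the Leibniz rule give the Newman–Shapiro identity

$$\|pG\|^2=\langle G,p(\partial)(pG)\rangle=\sum_\delta\|(\partial^\delta p)(\partial)G\|^2/\delta!.$$

As in the inequalities of Trèves (1966), apply this to each $\partial^\beta p$ and add:

$$\sum_\beta\frac{\|G\,\partial^\beta p\|^2}{\beta!}=\sum_\delta\frac{2^{|\delta|}}{\delta!}\|(\partial^\delta p)(\partial)G\|^2\le2^m\|pG\|^2.\tag{4.2}$$

For our entire $G$, use $|\hat\psi(\zeta)|\le e^{|\zeta|^2/2}$ and the division estimate $|G(\zeta)|\le C_p\sup_{|u|\le1}|(pG)(\zeta+u)|$ (Hörmander (1983, Section 7.3)). The Fock norm is the $L^2$ norm for the density $\pi^{-d}e^{-|\zeta|^2}$, so $G(t\,\cdot)$ has finite norm for every $0<t<1$. Its homogeneous parts therefore decay geometrically. By (c), we may pass to the limit along Taylor sums to obtain (4.2) for $p(t\,\cdot)$ and $G(t\,\cdot)$. Now let $t\uparrow1$ and use $\|\hat\psi\|\le1$. ∎

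**Proof of Theorem 4.1.** We use the following form of Bertini's theorem (see Arzhantsev and Petravchuk (2007)). Every non-constant real polynomial can be written $Q=f(q)$, with real polynomials $f$ in one variable and $q$ in $d$ variables, such that $q-x$ is irreducible over $\mathbb C$ for all but finitely many $x$. Let $\sigma_q$ be given by (2.2) for $q$ at $\theta$.

A polynomial has finitely many critical values. So for all but finitely many $x$ in the range of $q$, Lemma 4.2 applies to

$$p=q(\theta+\cdot)-x,\qquad\psi(y)=P\{f(x)\in I\mid y\}-\pi_0.$$

Since $|F(0)|\le\|F\|$, (4.1) gives $|G(0)|\sigma_q\le2^{m/2}$. Hence

$$P_\theta\{f(x)\in I\}\ge\pi_0-2^{m/2}|q(\theta)-x|/\sigma_q.$$

The range of $q$ is an unbounded interval. It therefore contains an interval $J$ of length $2^{-m/2-1}\pi_0\sigma_q$ with endpoint $q(\theta)$. By Fubini's theorem and the equivalence of norms on univariate polynomials of degree at most $m$,

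$$E_\theta|I|\ge\frac{\pi_0}2|f(J)|\ge c\sum_{j\ge1}|f^{(j)}(q(\theta))|\,\sigma_q^j.$$

On the other hand, $\sigma(\theta)=\|Q(\theta+\cdot)-Q(\theta)\|$. Taylor's formula for $f$ and fact (c) bound this by $C_m$ times the last sum. ∎

Next we show that the limits of Theorem 3.1 are asymptotically most concentrated, in the sense used by Pfanzagl (1970) for median unbiased estimates.

**Theorem 4.3.** *Consider a sequence of quadratic problems $(d,A,b,\epsilon,\theta)$ with $\epsilon^2\|A\|/\sigma(\theta)\to0$. Fix $\alpha$ and $t\ne0$, and suppose that $\rho=Q(\theta)-t\sigma(\theta)$ is interior to the range of $Q$. For any limits satisfying (1.1),*

$$\Phi(z_\alpha-|t|)-o(1)\le P_\theta(\hat\rho_\alpha\ge\rho)\le\Phi(z_\alpha+|t|)+o(1).$$

*For the limits of Theorem 3.1, with $\mathcal A$ fixed, this probability tends to $\Phi(z_\alpha+t)$.*

**Proof.** Keep the notation of Section 3. Since $a/\sigma\to0$, the variable $(R-Q(\theta))/\sigma$ is asymptotically standard normal. The last assertion then follows from (3.1).

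Put $u=t/\sigma$ and $P'=N(\theta-u\gamma,I-2uA)$. In eigen-coordinates of $A$, with $x=y-\theta$,

$$\log\frac{dP'}{dP_\theta}=-u\sum_k\frac{\gamma_kx_k+\lambda_k(x_k^2-1)}{1-2u\lambda_k}-\frac{t^2}2+o(1).$$

Under $P_\theta$ this tends in law to $N(-t^2/2,t^2)$. Let $\psi(y)=P(\hat\rho_\alpha\ge\rho\mid y)-\alpha$. By the Neyman–Pearson lemma, it suffices to show that $E'\psi\to0$. Passing to subsequences, we may assume that $\tau/\sigma\to0$ or that $a/\tau\to0$.

If $\tau/\sigma\to0$, there is a point $\theta'=\theta-t'\gamma/|\gamma|$ with $Q(\theta')=\rho$ and $t'\to t$. The total variation distance between $P'$ and $P_{\theta'}$ tends to zero, and $E_{\theta'}\psi=0$.

If $a/\tau\to0$, the rank of $A$ is eventually at least 3. Then

$$p(\zeta)=Q(\theta+\zeta)-\rho=t\sigma+\gamma^T\zeta+\zeta^TA\zeta$$

is irreducible. It changes sign, and its critical set has codimension at least 3, so it has a regular real zero. Lemma 4.2 gives $\hat\psi=pG$, and the terms with $|\beta|=2$ in (4.1) give $\|G\|\le2/\tau$.

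The transform of $dP'/dP_\theta$ is $F(\zeta)=\exp\{-u(\gamma^T\zeta+\zeta^TA\zeta)\}$. Since $u\sigma^2=t\sigma$,

$$p(\partial)F=qF,\qquad q(\zeta)=-2u\gamma^TA\zeta+u^2(\gamma+2A\zeta)^TA(\gamma+2A\zeta),$$

and $\|q\|\le C_ta$. Also

$$\|F(\sqrt2\,\cdot)\|^2=\prod_k(1-16u^2\lambda_k^2)^{-1/2}\exp\Big\{\frac{2u^2\gamma_k^2}{1+4u\lambda_k}\Big\}$$

is eventually bounded. Fact (c) therefore gives $\|qF\|\le C_ta$. Applying (b) to the Taylor sums of $F$ and taking limits,

$$|E'\psi|=|\langle pG,F\rangle|=|\langle G,qF\rangle|\le C_t\,a/\tau\to0.\qquad∎$$

For quadratic functionals, even conservative intervals can be shorter only by a constant factor. This follows from the usual random sign argument (Ingster and Suslina (2003)).

**Proposition 4.4.** *If $Q$ is quadratic and an interval $I$ has coverage at least $0.8$ for all $\theta$, then $E_\theta|I|\ge c\,\sigma(\theta)$ for all $\theta$, with $c>0$ absolute.*

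**Proof.** Diagonalize $A$. Changing the sign of $Q$ if necessary, assume that $\sum(\lambda_k)_+^2\ge\tau^2/4$. Perturb $\theta$ by $h_k=\pm\{\delta(\lambda_k)_+/\tau\}^{1/2}$, with independent random signs. The resulting mixture has $\chi^2$ divergence $\prod\cosh(h_k^2)-1\le e^{\delta^2/4}-1$ from $P_\theta$. For a small absolute $\delta$, the total variation distance is at most $0.1$.

By symmetry, $Q(\theta+h)\ge Q(\theta)+\delta\tau/4$ with probability at least $1/2$. Thus $I$ reaches this value with probability at least $0.4$ under the mixture, and at least $0.3$ under $P_\theta$. Since $I$ covers $Q(\theta)$ with probability at least $0.8$, we get $P_\theta(|I|\ge\delta\tau/4)\ge0.1$.

If $\gamma\ne0$, one of the shifts $\pm\delta\gamma/|\gamma|$ changes $Q$ by at least $\delta|\gamma|$, and the same argument applies. Finally, $\sigma^2=\tau^2+|\gamma|^2$. ∎

## 5. Illustration: variance components

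Divide the coordinates into finitely many groups, possibly empty, with coordinate projections $\Pi_i$. Suppose that we observe, independently,

$$y\sim N(\theta,V),\quad V=\sum\epsilon_i^2\Pi_i,\qquad T_i\sim\epsilon_i^2\chi^2_{\nu_i}/\nu_i,$$

with all the $\epsilon_i>0$ unknown. The parameter of interest is the non-constant functional

$$\vartheta=Q(\theta)+\sum c_i\epsilon_i^2,\qquad Q(\theta)=\theta^TA\theta+b^T\theta.$$

Put $\kappa_i=\operatorname{tr}(A\Pi_i)-c_i$. The unbiased estimate $R=Q(y)-\sum\kappa_iT_i$ has variance

$$\sigma^2=\gamma^TV\gamma+2\operatorname{tr}\{(AV)^2\}+2\sum\kappa_i^2\epsilon_i^4/\nu_i.$$

This setting includes quadratic forms in the coefficients of a normal linear model, products of means from independent samples, and the linear combinations of variances studied by Satterthwaite (1946). Exact solutions using additional randomness are classical in special cases (Scheffé (1943), Healy (1961)).

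**Theorem 5.1.** *Suppose that every $\nu_i\ge13$, and let $0<\alpha<1/2$. There is a randomized interval that misses $\vartheta$ on each side with probability exactly $\alpha$, for all $\theta$ and all $(\epsilon_i)$. Its expected length is at most $C\sigma$, where $C$ depends only on $\alpha$.*

**Proof.** 1°. *Eliminating the variances.* Let $Z_1$ be standard exponential and put $B_i=e^{-2Z_1/\nu_i}$, a Beta$(\nu_i/2,1)$ variable. For functions of $t=(t_i)$, define

$$J_if(t)=t_i\,Ef(\dots,t_iB_i,\dots).$$

Size-biasing turns $\chi^2_{\nu_i}$ into $\chi^2_{\nu_i+2}$, and multiplication by $B_i$ turns it back. Hence $EJ_if(T)=\epsilon_i^2Ef(T)$.

With $g=\nabla Q(y)$ and $V_t=\sum t_i\Pi_i$, set

$$r_t=Q(y)-\sum\kappa_it_i-\rho,\qquad u_t=g^TV_tg+2\operatorname{tr}\{(AV_t)^2\}+2\sum\kappa_i^2t_i^2/\nu_i.$$

As a function of $t$, $u_t$ is a polynomial of degree at most 2 with non-negative coefficients. Write $U(r,S)=\tilde U(r,S^2)$ and take $w=\tilde U(r_t,L^2u_t)$ with $L\ge1$. Put $r=r_T$, $s^2=u_T$ and $S=Ls$. Define, at $t=T$,

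$$H=\Psi(r,S)+\sum_i\kappa_i(t_i-J_i)w-\sum_iJ_i(g^T\Pi_i\nabla w)+\sum_{i,j}J_iJ_j\operatorname{tr}(\Pi_iA\Pi_j\nabla^2w).\tag{5.1}$$

This depends on $\rho$ only through $r=R-\rho$. The proof of Proposition 2.2, with $y-V\partial$ in place of $y-\partial$, and the identity for $J_i$ give

$$EH=\alpha+(\vartheta-\rho)Ew.$$

Integrability follows from the bounds below and $ET_i^{-2}<\infty$.

2°. *The remainder.* Use the same $Z_1$ for all the $J_i$, and an independent copy $Z_2$ for the second operator in $J_iJ_j$. Put $Z=Z_1+Z_2$. Write each difference in the first sum of (5.1) as an integral of $\partial w/\partial t_i$. Then $H-\Psi$ is an average of terms

$$\text{coefficient}\times\partial_1^k\partial_2^l\tilde U(r_t,L^2u_t),\qquad1\le k+l\le2,$$

at points $t\le T$ that differ from $T$ in at most two coordinates. We claim that, for given $(k,l)$ and $Z_1,Z_2$, the absolute coefficients total at most

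$$C(1+Z)L^{2l}s^{1+k+2l}.\tag{5.2}$$

For the first sum, this follows from $1-B_i\le2Z/\nu_i$ and

$$\sum\kappa_i^2T_i^2(1-B_i)\le Zs^2,\qquad|\kappa_i|T_i(1-B_i)\le Zs,\qquad\sum T_i\,\partial_{t_i}u_T\le2s^2.$$

For the other sums, note that $\nabla r_t=g$, $\nabla^2r_t=2A$, $\nabla u_t=4AV_tg$ and $\nabla^2u_t=8AV_tA$. Replace every entry of $g$ and $A$ by its absolute value, and then replace $t$ by $T$. Apart from $L^{2l}$ and a numerical factor, each total becomes a contraction of $1+k+2l$ arrays. Each array is the entrywise absolute value of $V_T^{1/2}g$ or of $V_T^{1/2}AV_T^{1/2}$, and has Euclidean norm at most $s$. This proves (5.2).

At all these points, $|r_t-r|\le Zs$ and $\sqrt{u_t}\ge e^{-2Z/13}s$. Thus $n_t=(r_t^2+L^2u_t)^{1/2}$ satisfies

$$n\le2(1+Z)e^{2Z/13}n_t.$$

As in (3.3), $|\partial_1^k\partial_2^l\tilde U|\le Cn_t^{-1-k-2l}$. After one further derivative in $r$, the highest power that occurs is $n_t^{-6}$, and $E(1+Z)^7e^{12Z/13}<\infty$. Therefore

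$$|H-\Psi|\le\frac CL\frac{S^2}{n^2},\qquad|\partial_r(H-\Psi)|\le\frac CL\frac{S^2}{n^3}.$$

3°. *Conclusion.* By (2.4), $\partial_r\Psi\ge\alpha(1-\alpha)S^2/(2n^3)$ and $\partial_\alpha\Psi\ge S^2/(4n^2)$. Take $L$ large, depending only on $\alpha$. The functions $H$ at levels $\alpha$ and $1-\alpha$ are then ordered, strictly increasing distribution functions with densities at most $CS^2/n^3$. Inversion as in (2.3) gives exact limits, with $E|\hat\rho-R|\le CEs$ for each. Finally, $E(g^TV_Tg)=\gamma^TV\gamma+4\operatorname{tr}\{(AV)^2\}$ and $ET_iT_j\le2\epsilon_i^2\epsilon_j^2$, so $Es^2\le4\sigma^2$. ∎

**Remarks.** 1. Suppose that a parameter $\rho$ satisfies $p_\rho(\theta)=0$, where each $p_\rho$ is a non-constant polynomial. Ratios of polynomials and eigenvalues of a symmetric mean matrix are examples. Retaining those $\rho$ for which the interval of Theorem 2.1 for $p_\rho(\theta)$ contains zero gives an exact confidence set, though not necessarily an interval.

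2. In the white noise model of Johnstone (2001), Theorem 3.1 gives exact limits for the part of $\int(D^lf)^2$ carried by the first $k_0$ Fourier coefficients. If $k_0\to\infty$ with $k_0^{4l+1}\le\epsilon^{-2}$, the right side of (3.1) is $O(\epsilon^2k_0^{2l})=o(\epsilon)$. The lower limit remains valid for the whole integral. An upper limit requires a smoothness assumption: Proposition 4.4, applied to increasingly many coordinates, rules out finite expected length otherwise.

3. We do not know when non-randomized functions of $y$ can satisfy (1.1). In a linear model with at least two residual degrees of freedom, $\xi$ can be extracted from the direction of the residual vector.

4. No attempt has been made to obtain small constants. Asymptotic efficiency has been proved only for quadratic functionals with known variance, and all the results rely on Gaussian errors.

## Appendix

**Proof of (3.5).** For $r\ge-|z_\alpha|\sqrt v$,

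$$|\partial_r^i\partial_v^jM|=2^{-j}\int_0^\infty u^{i+2j}e^{-ru-vu^2/2}du\le C(\sqrt v+|r|)^{-1-i-2j}.$$

So, off the curve $r=r_0(v)$, the function $W^*$ satisfies (3.3), as does $U$. Hence

$$|\partial_r^i\partial_v^jD|\le Cs^{-i-2j}\omega\tag{A.1}$$

off the curve whenever $i+2j\ge2$.

For $(i,j)=(1,0)$, (A.1) is immediate if $|r|\le(1+|z_\alpha|)s$. For larger $|r|$, note that $W^*$ at $v=0$ and $U$ at $S=0$ coincide: both equal $(1-\alpha)/r$ for $r>0$ and $\alpha/|r|$ for $r<0$. The mean value theorem in $v$, and in $S^2$, gives $|D|\le Cs^2/|r|^3$ and $|D_r|\le Cs^2/r^4$. Thus (A.1) holds in this case too, and $rD\to0$.

If $f$ is piecewise smooth, with jump $[f]$ across the curve, then

$$\partial_r(f*k)=f_r*k+[f]k_0,\qquad\partial_v(f*k)=f_v*k-\frac{dr_0}{dv}[f]k_0.$$

We have $[D]=0$. By homogeneity, $[\partial_r^i\partial_v^jD]$ is a constant multiple of $v^{-(1+i+2j)/2}$, and $dr_0/dv$ is a constant multiple of $v^{-1/2}$. The jump terms in $\partial_r^i\partial_v^j(D*k)$ therefore vanish when $i+j=1$. They are at most $Cs^{-i-2j}k_0$ when $i+j=2$, and at most $Cs^{-i-2j}\{k_0+s|k'(r-r_0)|\}$ when $i+j=3$. The logistic density satisfies $|k'|\le k/h$. The remaining convolution is bounded using (A.1) and $\omega*k\le C\omega$, which follows from (3.6). ∎
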